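# Volatility of volatility estimation by nonnegative polynomials: the $n^{1/5}$ barrier and the degree needed to cross it

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimators of the integrated volatility of volatility that are nonnegative polynomials in $n$ equally spaced, noise-free returns. The Fourier and realized estimators without bias correction are of this type. We show that, if the degree is bounded, such an estimator cannot converge faster than $n^{1/5}$ in the Heston model, except on a null set of parameters. For degree $d\ge4$, the minimax error is of order $n^{-1/4}+(nd^8)^{-1/5}$. Here the risk is taken over continuous models with bounded coefficients, in which the volatility of volatility stays within a fixed factor of an unknown level and the drift of the variance is at most of that order. Thus the optimal rate $n^{1/4}$ requires, and is reached at, degree of order $n^{1/32}$. This becomes $\log n$ if the level is bounded away from zero. Finally, for nonnegative quartic forms, we find the sharp asymptotic constant in the trade-off between the bias under constant variance and the fluctuation caused by a Brownian variance path.

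**Keywords:** volatility of volatility, lower bounds, nonnegative polynomials, bias correction, Fourier analysis.

**JEL Classification:** C14, C58.

## 1 Introduction

High-frequency estimation of the volatility of volatility starts from squared returns, which measure the latent variance with error. That error inflates any estimate of the quadratic variation of the variance. One can smooth until the inflation is negligible, or estimate it and subtract it. Smoothing preserves positivity, while subtraction gives a faster rate.

Barndorff-Nielsen and Veraart (2009) take the first route, using pre-estimated spot variances. Vetter (2015) shows that a positive estimator of this kind has rates approaching $n^{1/5}$, and that a corrected one reaches $n^{1/4}$. See also Aït-Sahalia and Jacod (2014), and Li, Liu and Zhang (2022) for noisy prices. The Fourier method of Malliavin and Mancino (2009) gives another positive estimator, studied by Sanfelici, Curato and Mancino (2015). Toscano, Livieri, Mancino and Marmi (2022) state central limit theorems for it at every rate $n^{\iota/2}$ with $0<\iota<2/5$, and for a corrected version, no longer positive, at rate $n^{1/4}$. The same two exponents occur for realized kernels (Barndorff-Nielsen, Hansen, Lunde and Shephard, 2011).

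These are calculations for particular estimators. The lower bounds of Hoffmann (2002) and Liu (2026) cover all estimators, and for continuous prices they give $n^{1/4}$. They therefore leave open whether the exponent $1/5$ could be improved by other weights, other products of returns, or higher powers.

This paper settles that question. The two positive estimators above are polynomials of degree four in the returns, nonnegative at every data vector. We consider all nonnegative polynomials, without requiring a kernel form or a representation as a sum of squares. Some restriction of this kind is needed, because the positive part of a corrected estimator is nonnegative and rate-optimal. Our results concern estimators that are positive by their algebraic construction.

We first show that bounded degree cannot beat $n^{1/5}$, for almost every parameter of the Heston model. This bound is pointwise and holds in probability, so it applies directly to central limit theorems. We then determine the minimax rate at each degree over the class defined in Section 2. Finally, we show that Fourier estimators with parabolic weights have the best bias–variance constant among all nonnegative quartic forms. Fejér weights miss it by the factor $250/243$.

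The lower bounds on rates come from one example, a random straight line in the space of return vectors. Away from its centre, the points of the line resemble Heston returns. The volatility of volatility they display is a polynomial in the position along the line, and this polynomial is negative at the centre. An accurate polynomial estimator of low degree must then be negative there too.

Several ingredients have precedents. LaMotte (1973) studies when variance components have nonnegative unbiased quadratic estimators. The optimality of parabolic weights among nonnegative spectral windows is due to Priestley (1962); see also Andrews (1991). Reducing a degree bound to one variable is the polynomial method, as in Nisan and Szegedy (1994). Multiplicative corrections that preserve positivity appear in Terrell and Scott (1980). We know of no earlier lower bound covering all nonnegative polynomial estimators of the volatility of volatility, even in degree four.

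Section 2 gives the setting, Section 3 the results and Section 4 the conclusions. Appendix A contains the proofs and Appendix B three auxiliary lemmas.

## 2 Polynomial estimators: definitions and assumptions

We use the model of Toscano et al. (2022), on the interval $[0,1]$.

**(A.I)** The log-price $p$ and the variance $v=\sigma^2$ satisfy
$$dp(t)=\sigma(t)\,dW_t+b(t)\,dt,\qquad dv(t)=\gamma(t)\,dZ_t+\beta(t)\,dt,$$
for possibly correlated Brownian motions $W,Z$ in a filtration satisfying the usual conditions.

**(A.II)** The coefficients $\sigma,b,\gamma,\beta$ are continuous and adapted, with finite integrated moments of all orders, and $\sigma,\gamma>0$.

**(A.III)** The process $\gamma$ is an Itô process with continuous adapted coefficients.

We estimate $\Gamma=\int_0^1\gamma^2(t)\,dt$ from the vector $x$ of normalized returns
$$x_i=\sqrt n\,\big(p(t_i)-p(t_{i-1})\big),\qquad t_i=i/n,\quad 1\le i\le n.$$
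Let $\mathcal P^+_{n,d}$ be the set of polynomials of degree at most $d$ that are nonnegative on $\mathbb R^n$. Their coefficients may depend on $n$ in any way.

For $1\le k<n$, put $\psi_{ki}=\sqrt2\sin(\pi kt_i)$ and $\chi_{ki}=\psi_{ki}-\psi_{k,i-1}$. The $k$-th sine coefficient of $dv$ is estimated by
$$c_k=\sum_{i=1}^{n-1}\psi_{ki}(x_{i+1}^2-x_i^2)=-\sum_{i=1}^n\chi_{ki}x_i^2 .$$
Such bases are standard for noisy Brownian motion; see Cai, Munk and Schmidt-Hieber (2010). Define
$$X_M=\frac1M\sum_{k=1}^Mc_k^2,\qquad \widehat{\mathsf B}_M=\frac2{3M}\sum_{k=1}^M\sum_{i=1}^n\chi_{ki}^2x_i^4,\qquad U=X_{\lfloor\sqrt n\rfloor}-\widehat{\mathsf B}_{\lfloor\sqrt n\rfloor}.$$
Then $X_M\in\mathcal P^+_{n,4}$, while $U$ is bias-corrected and may be negative.

**Remark 2.1.** Toscano et al. (2022) use complex exponentials and, in their Remark 7.2, pass to variance paths with equal end values. This condition matters, because for $k\neq0$
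$$2\pi\mathrm ik\int_0^1e^{-2\pi\mathrm ikt}v(t)\,dt=\int_0^1e^{-2\pi\mathrm ikt}\,dv(t)-\big(v(1)-v(0)\big).$$
For $dv=\gamma\,dZ$ with constant $\gamma$, the mean square of this expression is $2\gamma^2$ rather than $\gamma^2$. Our sine functions vanish at both ends, so no boundary term arises. None of our proofs relies on their limit theorems.

To define the risk, fix $L\ge3$. For $g\in(0,1]$, let $\Omega_g$ be the event that, for all $t\le1$,
$$v(t)\le L,\qquad |b(t)|\le L,\qquad |\beta(t)|\le Lg,\qquad g/L\le\gamma(t)\le Lg. \tag{1}$$
The level $g$ measures the size of the movements of the variance and is unknown. For an estimator $T$ and $g_0\in[0,1/4]$, set
$$\mathcal R_n(T;g_0)=\sup E\big[\,|T-\Gamma|\,;\,\Omega_g\big].$$
The supremum runs over all models satisfying (A.I)–(A.III) and all $g\in(0,1]$ with $g\ge g_0$.

## 3 Lower bounds and optimal estimators

Consider first the Heston model
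$$dp=(b_0-v/2)\,dt+\sqrt v\,dW,\qquad dv=\theta(v_\infty-v)\,dt+\xi\sqrt v\,dZ,\qquad d\langle W,Z\rangle=\rho\,dt. \tag{2}$$

**Theorem 3.1.** *Fix $d\ge4$ and $v(0)>0$, and let $P_n\in\mathcal P^+_{n,d}$. Let $\mathcal E$ be the set of $(\xi,\rho)\in(0,\infty)\times(-1,1)$ such that, for some drift parameters in (2),*
$$n^{1/5}(P_n-\Gamma)\to0\quad\text{in probability}.$$
*Then a nonzero polynomial of degree at most $d$ in $(\xi\rho,\,\xi\sqrt{1-\rho^2})$ vanishes on $\mathcal E$. In particular, $\mathcal E$ has Lebesgue measure zero.*

*Conversely, $X_{\lfloor n^{2/5}\rfloor}-\Gamma=O_P(n^{-1/5})$ in every model satisfying (A.I)–(A.III).*

So no nonnegative polynomial of bounded degree can raise the threshold $\iota=2/5$ in Theorem 3.6 of Toscano et al. (2022). The next result describes what a growing degree achieves.

**Theorem 3.2.** *The following bounds hold for all large $n$ and all $d\ge4$, with positive constants $c,C$ depending only on $L$ and $g_0$.*

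*(i) If $g_0=0$, then*
$$c\big(n^{-1/4}+(nd^8)^{-1/5}\big)\le\inf_{P\in\mathcal P^+_{n,d}}\mathcal R_n(P;0)\le C\big(n^{-1/4}+(nd^8)^{-1/5}\big).$$

*(ii) If $0<g_0\le1/4$, then*
$$c\big(n^{-1/4}+n^{-1/5}e^{-d}\big)\le\inf_{P\in\mathcal P^+_{n,d}}\mathcal R_n(P;g_0)\le C\big(n^{-1/4}+n^{-1/5}e^{-cd}\big).$$

The smallest degree giving error $O(n^{-1/4})$ is therefore of order $n^{1/32}$ in case (i), and of order $\log n$ in case (ii). The lower bounds use only a one-parameter Heston family without leverage. The upper bounds allow arbitrary leverage and are attained by
$$P=X_M\Big(1+\tfrac12\,\varpi(X_M)\,(U-X_M)\Big)^2, \tag{3}$$
where $\varpi$ is an explicit polynomial approximation of $1/z$.

We now turn to constants. Let $Q$ be a quartic form in $x$. If $b=0$ and $v>0$ is deterministic, then $EQ=\mathsf q(v)$, where $\mathsf q$ is a quadratic form in the averages $\bar v_i=n\int_{t_{i-1}}^{t_i}v$. This form extends to all real paths. For a standard Brownian motion $Z$, define
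$$\mathsf B(Q)=\mathsf q(1),\qquad \mathsf m(Q)=E\,\mathsf q(Z),\qquad \mathsf V(Q)=\operatorname{Var}\mathsf q(Z).$$
For constants $v_0,\gamma$, the variable $\mathsf q(v_0+\gamma Z)$ has mean $\mathsf m\gamma^2+\mathsf Bv_0^2$ and variance at least $\mathsf V\gamma^4$. Thus $\mathsf m\to1$ is the correct normalization, $\mathsf B$ is the bias per unit of quarticity, and $\mathsf V$ is the coefficient of $\gamma^4$ in that variance.

**Theorem 3.3.** *Let $Q_n$ be nonnegative quartic forms with $\mathsf m(Q_n)\to1$, $\mathsf B(Q_n)\to0$ and $\mathsf V(Q_n)\to0$. Then*
$$\liminf_{n\to\infty}\ n\,\mathsf B(Q_n)\,\mathsf V(Q_n)^2\ \ge\ \frac{288\pi^2}{125}.$$
*Now let $M\to\infty$, $M=o(n^{2/5})$, and $Q_n=\sum_{k\le M}w_kc_k^2$ with $\sum w_k=1$. The parabolic weights $w_k\propto1-k^2/M^2$ attain the bound. The Fejér weights $w_k\propto1-k/M$ give the limit $64\pi^2/27$, which is $250/243$ times the bound.*

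**Remark 3.4.** The matrix of a nonnegative quadratic form in the squared returns is only copositive, and may have negative eigenvalues. Theorem 3.3 therefore does not follow from the classical optimization over nonnegative spectral windows.

## 4 Conclusions

The loss of rate found for the positive Fourier and realized estimators is shared by all nonnegative polynomials of bounded degree, already in the Heston model. Within degree four, the Fejér weights leave less than three per cent to be gained in the constant of Theorem 3.3. The optimal rate requires a non-polynomial operation or a growing degree, and Theorem 3.2 gives the necessary and sufficient growth under (1). We have not determined the exact dependence on $d$ when the bounds on $\beta$ and $\gamma$ are not tied to a common level.

## Appendix A: proofs

Throughout, $n$ is large and $c,C$ are positive constants that may change from line to line. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm.

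### A.1 Preliminary construction

For $0<|\mu|\le1$, let $P_\mu$ denote the model
$$\sigma=1+\mu B,\qquad dp=\sigma\,dW,$$
where $B$ and $W$ are independent Brownian motions. Here $x_i=\bar\sigma_i\varepsilon_i$, with $\bar\sigma_i=(n\int_{t_{i-1}}^{t_i}\sigma^2)^{1/2}$ and $\varepsilon\sim N(0,I_n)$ independent of $B$. We use this model on the event $\mathcal T=\{\|B\|_\infty\le1/2\}$.

On $\mathcal T$ it coincides with a model satisfying (A.I)–(A.III). Indeed, take $\sigma=1+\mu\Psi(B)$, where $\Psi$ is smooth with bounded derivatives, $\Psi'>0$, $|\Psi|\le3/4$, and $\Psi(z)=z$ for $|z|\le1/2$. On $\mathcal T$ we have $\gamma=2|\mu|\sigma$ and $\beta=\mu^2$, so $\mathcal T\subset\Omega_{|\mu|}$ and $\Gamma=4\mu^2\int\sigma^2$. Computing the conditional variance of $|x|^2/n$ gives
$$E_\mu\Big[\big|\Gamma-4\mu^2|x|^2/n\big|\,;\mathcal T\Big]\le Cn^{-1/2}. \tag{4}$$

Fix $\ell\in[n^{-1/32},1/2]$ and put $K=(n\ell^2)^{2/5}$, $\tau=K^2/n$. For $\ell\le|\lambda|\le1$, put $\alpha=\tau/\lambda$ and $\mu=\lambda-\alpha$. Then $n^{3/8}\le K\le n^{2/5}$, $\ell/2\le|\mu|\le|\lambda|$, and
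$$\tau=\ell^{8/5}n^{-1/5}=\frac{\ell^2}{\sqrt K},\qquad \tau\le|\alpha|\le\frac{\ell}{\sqrt K},\qquad \alpha^2\le\frac{\tau}{\sqrt K}=\frac{K^{3/2}}n\le n^{-2/5}. \tag{5}$$

Let $Y$ be a Brownian motion, let $e\sim N(0,I_n)$ be independent of it, and set $\zeta_j=e_j^2-1$. Let $\kappa(z)=z(1-z)^2$ on $[0,1]$ and $\kappa=0$ elsewhere. With $I=\{j\le n:t_j\ge1/K\}$, define
$$h(t)=-\frac\tau K\sum_{j\in I}\kappa\big(K(t_j-t)\big)\zeta_j .$$
Note that $h(0)=0$, and that $h(t_i)$ involves only the $e_j$ with $j>i$. The random line is
$$x^\lambda_i=\Big(1+\lambda Y(t_i)+\frac\tau2Y(t_i)^2-h(t_i)\Big)e_i,\qquad\lambda\in\mathbb R. \tag{6}$$

**Proposition A.1.** *There is an event $\mathcal A$, not depending on $\lambda$, with $P(\mathcal A)\ge c$, on which $|x^0|^2\ge n/4$. For every $\ell\le|\lambda|\le1$ and every measurable $F\ge0$,*
$$E\big[\log F(x^\lambda)\,\big|\,\mathcal A\big]\le C+\log E_\mu\big[F(x);\mathcal T\big].$$
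*The constants are absolute.*

The proof takes two steps. Both use the following operators, which act on continuous paths with $f(0)=0$, extended by zero to negative times:
$$\mathsf Sf(t)=\int_0^1(4-6z)f(t-z/K)\,dz,\qquad \mathsf Hf=f-\mathsf Sf.$$
Write $\omega_f(t)=\sup_{0\le z\le1}|f(t)-f(t-z/K)|$. The weight $4-6z$ integrates to one, and
$$(\mathsf Sf)'(t)=K\Big(4f(t)+2f(t-1/K)-6\int_0^1f(t-z/K)\,dz\Big).$$
Hence
$$|\mathsf Hf|\le C\omega_f,\qquad |(\mathsf Sf)'|\le CK\omega_f,\qquad |\mathsf H(f^2)-2f\,\mathsf Hf|\le C\omega_f^2. \tag{7}$$
For $j\in I$, put $k_j(t)=\kappa'(K(t_j-t))$. Then $h'=\tau\sum_{j\in I}k_j\zeta_j$, and integration by parts gives $\mathsf Hf(t_j)=\int k_j\,df$.

### A.2 Step I. A change of variables with bounded entropy

Define
$$w=Y-h/\lambda,\qquad u=\alpha\,\mathsf Hw,\qquad u_j=u(t_j)1_{\{j\in I\}},\qquad \varepsilon_j=e_j\exp(u_j).$$
The map $(Y,e)\mapsto(w,\varepsilon)$ is a bijection: from $(w,\varepsilon)$ one recovers $e$, then $h$, then $Y$. Let $\mathbb W$ be the product of Wiener measure and $N(0,I_n)$, and let $q$ be the density of the law of $(w,\varepsilon)$ with respect to $\mathbb W$. We claim that
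$$E\log q\le C. \tag{8}$$

Apply the Cameron–Martin formula given $e$, and then change variables from $e$ to $\varepsilon$ given $w$. This yields
$$\log q=-\frac1\lambda\int h'\,dY+\frac1{2\lambda^2}\int h'^2\,dt+\sum_{j\in I}\Big(\frac{\varepsilon_j^2-e_j^2}2-u_j\Big). \tag{9}$$
Let $\Lambda_{jl}=\int k_jk_l$. Then $|\Lambda_{jl}|\le C/K$, and $\Lambda_{jl}=0$ for $|j-l|>n/K$. The first term of (9) has mean zero, and the second has mean $\alpha^2\sum_j\Lambda_{jj}$. Moreover,
$$u_j=\alpha\int k_j\,dY-\alpha^2\sum_{l\in I}\Lambda_{jl}\zeta_l$$
has mean zero.

For small $s$ we have $E[e_1^2\exp(s\zeta_1)]=(1-2s)^{-1}E\exp(s\zeta_1)$ and $\log E\exp(s\zeta_1)=O(s^2)$. By independence,
$$\log E\varepsilon_j^2=2\alpha^2\Lambda_{jj}-\log(1+4\alpha^2\Lambda_{jj})+O(\alpha^4n/K^3).$$
By (5), $\alpha^4n/K^3\le1/n$. Therefore
$$\tfrac12E(\varepsilon_j^2-e_j^2)=-\alpha^2\Lambda_{jj}+O(1/n).$$
The terms $\alpha^2\Lambda_{jj}$ cancel in the mean of (9), which proves (8).

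### A.3 Step II. Comparison with Heston returns

Let $\omega=\omega_Y+\omega_h/\ell$, and let $o_i$ be the oscillation of $Y$ on $[t_{i-1},t_i]$. Put
$$\Xi=K\int_0^1\omega^2+\frac1n\int_0^1h'^2+\sum_{i=1}^n\Big(\frac{K^2}n\omega(t_i)^4+\frac{h(t_i)^2}K+o_i^2\Big).$$
Each of $h(t)$ and $h'(t)$ is a sum of $O(n/K)$ independent centred terms. Hence
$$\|h(t)\|_{L^4}\le C\sqrt{K/n},\qquad \|h'(t)\|_{L^4}\le C\sqrt{\tau K},\qquad \|\omega(t)\|_{L^4}\le C/\sqrt K.$$
It follows that $E\Xi\le C$ and $E\|h\|_\infty^2\le2E\int|hh'|\le C\tau=o(\ell^2)$. So, for a large absolute constant $H$, the event
$$\mathcal A=\big\{\|Y\|_\infty\le\tfrac1{100},\ \ \|h\|_\infty\le\tfrac\ell{100},\ \ |e|^2\ge n/2,\ \ \Xi\le H\big\}$$
has probability at least $c$. On $\mathcal A$ we have $|x^0|^2\ge n/4$, $\|w\|_\infty\le1/50$ and $\omega_w\le\omega$.

Define
$$R=\alpha w+\frac\tau2w^2,\qquad a=\frac{(\mathsf SR)'}\mu,\qquad B=w+\int_0^\cdot a\,dt,\qquad \sigma=1+\mu B.$$
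The drift $a$ is adapted to $w$. The estimates that follow are deterministic and hold on $\mathcal A$. By (5) and (7), $|a|\le C\sqrt K\,\omega$ and $\|B-w\|_\infty\le C/\sqrt K$. Thus
$$\int a^2\le C,\qquad \|B\|_\infty\le3/100. \tag{10}$$

Let $s=1+\lambda w+\frac\tau2Y^2$, so that $x_i^\lambda=s(t_i)e_i$. Then
$$x_i^\lambda=\bar\sigma_i\varrho_i\varepsilon_i,\qquad \varrho_i=s(t_i)\exp(-u_i)/\bar\sigma_i .$$
Since $Y(t_i)=w(t_i)+h(t_i)/\lambda$, the factor $\varrho_i$ is a function of $w$ and $\varepsilon_{i+1},\dots,\varepsilon_n$. We show that
$$\max_i|\varrho_i-1|\le1/4,\qquad \sum_i(\varrho_i-1)^2\le C. \tag{11}$$
The first bound holds because $s$ and $\sigma$ are within $3/100$ of one, and $\|u\|_\infty\le C|\alpha|$.

For the second, (7) gives
$$\sigma=1+\lambda w+\tfrac\tau2w^2-\mathsf HR,\qquad \mathsf HR=(1+\lambda w)u+O(\tau\omega^2).$$
Consequently, using $|u|\le C|\alpha|\omega$ and (5),
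$$s\exp(-u)-\sigma=\tfrac\tau2(Y^2-w^2)-\tfrac\tau2Y^2u+O(u^2+\tau\omega^2)=O\Big(\frac{|h|}{\sqrt K}+\frac\tau K+\tau\omega^2\Big).$$
Since $n\tau^2/K^2=\tau$, the squares of these errors at the points $t_i$ sum to at most $C(1+\Xi)$.

Two replacements remain. There are at most $n/K$ indices outside $I$, so the Cauchy–Schwarz inequality and (5) give
$$\sum_i\big(u(t_i)-u_i\big)^2\le C\alpha^2nK^{-3/2}\sqrt\Xi\le C.$$
Also, $|\bar\sigma_i-\sigma(t_i)|\le o_i+\int_{t_{i-1}}^{t_i}(|h'|+|a|)$, and the squares of these terms have bounded sum. This proves (11).

Now regard all these quantities, including $\mathcal A$, as functions of $(w,\varepsilon)$. By (10) and (11), Lemma B.1 applies with $G(B,z)=F\big((\bar\sigma_iz_i)_i\big)1_{\mathcal T}(B)$. It gives
$$E_{\mathbb W}\big[F(x^\lambda)^{1/2};\mathcal A\big]\le C\,E_\mu[F(x);\mathcal T]^{1/2}.$$
By Jensen's inequality,
$$E\Big[\log\frac{F(x^\lambda)^{1/2}}q\,\Big|\,\mathcal A\Big]\le\log\frac{E_{\mathbb W}[F(x^\lambda)^{1/2};\mathcal A]}{P(\mathcal A)}.$$
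Finally, $E(\log q)^-\le1$ for any density, so (8) gives $E[\log q\mid\mathcal A]\le C$. This proves Proposition A.1. ∎

For a polynomial $P$ of degree at most $d$, where $d\ge4$, we now put
$$F_\lambda(x)=P(x)-4(\lambda^2-2\tau)\frac{|x|^2}n,\qquad f(\lambda)=F_\lambda(x^\lambda).$$
By (6), $f$ is a random polynomial of degree at most $d$. If $P\ge0$, then
$$f(0)\ge2\tau\quad\text{on }\mathcal A. \tag{12}$$
Since $\mu^2=\lambda^2-2\tau+\alpha^2$, (4) and (5) give, for $\ell\le|\lambda|\le1$,
$$E_\mu\big[\,|F_\lambda(x)-(P-\Gamma)|\,;\mathcal T\big]\le Cn^{-2/5}. \tag{13}$$

### A.4 Proof of Theorem 3.1

By rescaling prices we may take $v(0)=1$. For $\vartheta\in\mathbb R^2$ and independent Brownian motions $W,B$, put
$$\sigma_\vartheta=1+\vartheta_1W+\vartheta_2B,\qquad x_i(\vartheta)=\sqrt n\int_{t_{i-1}}^{t_i}\sigma_\vartheta\,dW,$$
$$G_n(\vartheta)=n^{1/5}\Big(P_n(x(\vartheta))-4|\vartheta|^2\int_0^1\sigma_\vartheta^2\Big).$$
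Then $G_n$ is a polynomial of degree at most $d$ in $\vartheta$. Its values lie in the sum of the Wiener chaoses of order at most $2d$.

Take $(\xi,\rho)\in\mathcal E$ and $\vartheta=\frac\xi2(\rho,\sqrt{1-\rho^2})$. In (2), the process $\sqrt v$ has diffusion coefficient $\xi/2$. Its drift and that of $p$ are bounded until $\sqrt v$ leaves $(1/2,3/2)$. As $|\rho|<1$, an equivalent change of measure removes both drifts up to that time. Hence $G_n(\vartheta)\to0$ in probability on the event $\{\|\sigma_\vartheta-1\|_\infty<1/2\}$, which has positive probability.

The inequality of Carbery and Wright (2001) states that a nonzero polynomial $G$ of degree at most $k$ in Gaussian variables satisfies
$$P\big(|G|\le t\|G\|_{L^2}\big)\le C_k\,t^{1/k},\qquad t>0.$$
The constant does not depend on the dimension, so the inequality extends by approximation to finite sums of chaoses. It follows that $\|G_n(\vartheta)\|_{L^2}\to0$.

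Suppose that no nonzero polynomial of degree at most $d$ vanishes at all these $\vartheta$. Then, on polynomials of that degree, evaluation at any point is a finite linear combination of evaluations at such $\vartheta$. So $G_n(\vartheta)\to0$ in $L^2$ for every $\vartheta\in\mathbb R^2$, and in particular for $\vartheta=(0,\mu)$.

Take $\ell=1/2$, so that $\tau=2^{-8/5}n^{-1/5}$. Fix distinct $\mu_0,\dots,\mu_d\in(1/2,1)$. Let $\lambda_j>0$ solve $\lambda_j-\tau/\lambda_j=\mu_j$, so that $\lambda_j\to\mu_j$. Fix $\eta>0$ and let $E_j=\{x:|F_{\lambda_j}(x)|>\eta\tau\}$, with $P=P_n$. By (13), there are positive numbers $\delta_n\to0$ with $P_{\mu_j}(x\in E_j,\mathcal T)\le\delta_n$.

Proposition A.1 with $F=\delta_n+1_{E_j}$ gives
$$P(x^{\lambda_j}\in E_j\mid\mathcal A)\le C/\log(1/\delta_n)\to0.$$
So, with conditional probability tending to one, $|f(\lambda_j)|\le\eta\tau$ for all $j$. Lagrange interpolation then gives $|f(0)|\le C_d\,\eta\tau$. For small $\eta$ this contradicts (12).

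The converse follows from Lemma B.3 with $g=1$, since $P(\Omega_1)\to1$ as $L\to\infty$. ∎

### A.5 Proof of Theorem 3.2: lower bounds

We first prove that $\mathcal R_n(T;g_0)\ge cn^{-1/4}$ for every estimator $T$. This is the rate of Hoffmann (2002), and the perturbation below is of the same kind as in Liu (2026). We include the argument because our risk is localized.

Take $K=\sqrt n$ in the definition of $\mathsf S$, and let $\mu=1/2$, $\mu'=\mu+n^{-1/4}$. Under $\mathbb W$, put
$$\sigma'=1+\mu'w,\qquad B=w+n^{-1/4}\mathsf Sw/\mu,\qquad \sigma=1+\mu B=\sigma'-n^{-1/4}\mathsf Hw.$$
For large $H$, the event
$$\mathcal A'=\Big\{\|w\|_\infty\le\tfrac1{100},\ \ K\int\omega_w^2\le H,\ \ |\varepsilon|^2\ge n/2\Big\}$$
has probability at least $c$. On it, (7) shows that the drift of $B$ has bounded $L^2$ norm, and that
$$\sum_i(\bar\sigma_i'-\bar\sigma_i)^2\le n\int(\sigma'-\sigma)^2\le C.$$
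So Lemma B.1 applies with $\varrho_i=\bar\sigma'_i/\bar\sigma_i$.

Let $x_i=\bar\sigma'_i\varepsilon_i$ and $D_\nu=\big|T(x)-4\nu^2|x|^2/n\big|$. On $\mathcal A'$ we have $D_\mu+D_{\mu'}\ge cn^{-1/4}$. Use Lemma B.1 for $D_\mu$, Jensen's inequality for $D_{\mu'}$, and (4) for both. This gives
$$cn^{-1/8}\le E_{\mathbb W}\big[D_\mu^{1/2}+D_{\mu'}^{1/2};\mathcal A'\big]\le C\big(\mathcal R_n(T;g_0)+n^{-1/2}\big)^{1/2},$$
which proves the claim.

Return to the parameters of Section A.1. Let $P\in\mathcal P^+_{n,d}$ have finite risk, and suppose $g_0\le\ell/2$. The remainder in (13) is smaller than the risk, so Proposition A.1 gives
$$E\big[\log|f(\lambda)|\,\big|\,\mathcal A\big]\le C+\log\mathcal R_n(P;g_0),\qquad \ell\le|\lambda|\le1.$$
Apply Lemma B.2 to each realization of $f$ and take conditional expectations. Fubini's theorem applies because $\sup_{|\lambda|\le1}\log^+|f(\lambda)|$ is integrable. With (12), we obtain
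$$\mathcal R_n(P;g_0)\ge c\,\tau e^{-2d\ell}=c\,\ell^{8/5}n^{-1/5}e^{-2d\ell}.$$
For (ii), take $\ell=1/2$. For (i), take $\ell=1/d$ when $d\le n^{1/32}$. For larger $d$, the bound $cn^{-1/4}$ suffices. ∎

### A.6 Proof of Theorem 3.2: upper bounds

We work in the stopped model of Lemma B.3, where $\Gamma\le L^2$. Put
$$L_1=L^2+1,\qquad m=\min\big\{\lfloor(d+4)/8\rfloor,\ \lfloor n^{1/32}\rfloor\big\}.$$
Let $r$ be a polynomial of degree $m-1$ with $r(0)=1$ and $0\le r\le1$ on $[0,L_1]$. Take $\varpi(z)=(1-r(z))/z$ in (3). Then $P\ge0$ and $\deg P\le8m-4\le d$.

Write $X=X_M$, $D=U-X$ and $\Delta=|X-\Gamma|$. Expanding (3) gives
$$P-\Gamma=(U-\Gamma)-r(X)D+\tfrac14X\varpi(X)^2D^2. \tag{14}$$
By Lemma B.3, $\|U-\Gamma\|_{L^q}\le Cq^4n^{-1/4}$. Markov's inequality for the derivative of a polynomial gives $0\le z\varpi(z)^2\le\varpi(z)\le Cm^2$ on $[0,L_1]$. The extremal property of Chebyshev polynomials gives $|r(z)|\le(4z/L_1)^{m-1}$ for $z\ge L_1$.

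*Case (i).* Take the Fejér polynomial
$$r(L_1\sin^2t)=\Big(\frac{\sin mt}{m\sin t}\Big)^2,$$
which satisfies $m^2z\,r(z)\le L_1$ on $[0,L_1]$. Let $\delta=(nm^8)^{-1/5}$ and $M=\lfloor\sqrt{n\delta}\rfloor$. Then
$$\delta\ge n^{-1/4},\qquad M^{-1/2}\le Cm^2\delta,\qquad m^6\delta\le n^{-1/16}.$$
Lemma B.3 yields
$$\|\Delta\|_{L^q}+\|D\|_{L^q}\le Cq^4\delta\,(1+m^2g^2). \tag{15}$$

On $\{X\le L_1\}$, the last term of (14) has expectation at most $Cm^6\delta^2\le C\delta$. On $\Omega_g$ we have $g^2\le L^2\Gamma\le L^2(X+\Delta)$. So, on the intersection of these two events,
$$r(X)(1+m^2g^2)\le C(1+m^2\Delta).$$
By (15) and the Cauchy–Schwarz inequality, the middle term of (14) contributes at most $C(1+m^4\delta)\delta\le C\delta$.

On $\{X>L_1\}$ we have $\Delta>1$ and $X\le L_1\Delta$. Hence $|P-\Gamma|\le C(1+D^2)(4\Delta)^{2m+8}$. Applying (15) with $q=4$ and $q=4m+16$ gives
$$E\big[|P-\Gamma|;X>L_1\big]\le C\big(Cn^{-1/16}\big)^{2m+8}\le Cn^{-1/2}. \tag{16}$$
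Thus $\mathcal R_n(P;0)\le C\delta$, which is the bound in (i).

*Case (ii).* Take $r(z)=(1-z/L_1)^{m-1}$ and $M=\lfloor n^{2/5}\rfloor$. The left side of (15) is now at most $Cq^4n^{-1/5}$. The bound (16) still holds, because $m^4n^{-1/5}\le n^{-1/16}$. On $\Omega_g\cap\{X\le L_1\}$ we have $\Gamma\ge g_0^2/L^2$, so $r(X)\le Ce^{-cm}+m\Delta$. By (14),
$$\mathcal R_n(P;g_0)\le C\big(n^{-1/4}+e^{-cm}n^{-1/5}+m^2n^{-2/5}\big).$$
This gives (ii) by the choice of $m$. ∎

### A.7 Proof of Theorem 3.3

Averaging $Q_n$ over the signs of the $x_i$ gives $\sum_{i,j}A_{ij}x_i^2x_j^2$. The matrix $A$ is symmetric, and $y^\top Ay\ge0$ whenever $y$ has nonnegative entries. Let $\tilde A=A+2\operatorname{diag}A$, and let $\Sigma$ be the covariance matrix of $(\bar Z_i)$. Then
$$\mathsf B=\mathbf 1^\top A\mathbf 1+2\operatorname{tr}A,\qquad \mathsf m=\operatorname{tr}(\tilde A\Sigma),\qquad \mathsf V=2\|\Sigma^{1/2}\tilde A\Sigma^{1/2}\|_F^2.$$

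Let $e$ and $\zeta$ be as before. The nonnegative Gaussian polynomial $\sum A_{ij}e_i^2e_j^2$ has mean $\mathsf B$. Its $L^2$ norm is therefore at most $C\mathsf B$, by the Carbery–Wright inequality. Its centred version has the orthogonal decomposition
$$2\sum_{i<j}A_{ij}\zeta_i\zeta_j+\sum_i\big(2(A\mathbf 1)_i\zeta_i+A_{ii}(\zeta_i^2-2)\big).$$
Since $\zeta_1$ and $\zeta_1^2-2$ are linearly independent,
$$\|A\|_F+|A\mathbf 1|\le C\mathsf B. \tag{17}$$

*A test vector.* Let $\delta\to0$ with $n\delta\to\infty$. Using functions of symmetric matrices, define
$$\Theta=\min(\delta\Sigma,2I_n),\qquad N=I_n-(I_n-\Theta/2)^{1/2}.$$
Then $0\preceq N\preceq I_n$ and $N\preceq2\delta\Sigma(I_n+\delta\Sigma)^{-1}$. The matrix $\delta\Sigma(I_n+\delta\Sigma)^{-1}$ is the conditional covariance of $\sqrt\delta\bar Z$ given $\sqrt\delta\bar Z$ plus standard Gaussian noise. An average of $j$ neighbouring observations estimates $\sqrt\delta\bar Z_i$ with mean square error at most $C(\delta j/n+1/j)$. Taking $j=\lfloor\sqrt{n/\delta}\rfloor=o(n)$ gives
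$$\eta:=\max_iN_{ii}\le C\sqrt{\delta/n}=o(n^{-1/2}).$$
Also, $|N_{ij}|\le\eta$ and $\sum_jN_{ij}^2\le\eta$.

Set $y_i=e_i^2(1-(N\zeta)_i)$. Then $y=\mathbf 1+(I_n-N)\zeta-z$, where $z_i=\zeta_i(N\zeta)_i$. Direct calculation gives
$$Ez_i=2N_{ii},\qquad Ez_i\zeta_j=8N_{ii}1_{\{i=j\}},\qquad Ez_i^2\le C\eta,$$
and $Ez_iz_j=4N_{ii}N_{jj}+4N_{ij}^2$ for $i\ne j$. So $|Ez|$, $\|Ez\zeta^\top\|_F$ and $\|Ezz^\top\|_F$ all tend to zero. By (17),
$$E\,y^\top Ay=\mathsf B-\operatorname{tr}(A\Theta)+o(\mathsf B).$$

For each $q\ge2$, the probability that some $y_i$ is negative is at most $C_qn\eta^{q/2}$. Moreover, $\|y^\top Ay\|_{L^2}\le Cn\mathsf B$. Taking $q$ large shows that $E\,y^\top Ay\ge-o(\mathsf B)$.

Since $A_{ii}\ge0$, $\mathbf 1^\top A\mathbf 1\ge0$ and $\Theta_{ii}\le\delta$, replacing $A$ by $\tilde A$ changes $\operatorname{tr}(A\Theta)$ by at most $\delta\mathsf B$. Write $\Theta=\delta\Sigma-\Sigma^{1/2}J\Sigma^{1/2}$, with $J=(\delta I_n-2\Sigma^{-1})_+$. We obtain
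$$(1+o(1))\,\mathsf B\ge\operatorname{tr}(\tilde A\Theta)\ge\delta\,\mathsf m-\sqrt{\mathsf V/2}\;\|J\|_F. \tag{18}$$

The matrix $\Sigma/n$ is the compression of the Brownian covariance operator to step functions. Its $k$-th eigenvalue is therefore at most $\pi^{-2}(k-\frac12)^{-2}$, and
$$\|J\|_F^2\le\sum_{k\ge1}\Big(\delta-\frac{2\pi^2(k-\frac12)^2}n\Big)_+^2\sim\frac{8\delta^2}{15\pi}\sqrt{\frac{n\delta}2}. \tag{19}$$

Suppose that $n\mathsf B\mathsf V^2\le c_0$ along a subsequence, with $c_0>0$. Choose
$$\delta=5\max\big\{\mathsf B,\ \min(n^{-1/2},(n\mathsf V)^{-1})\big\}.$$
Then $\delta\to0$, $n\delta\to\infty$, $\mathsf B\le\delta/5$, and eventually $n\delta\mathsf V^2\le5c_0$. From (18) and (19),
$$\frac{16}{25}\le\frac4{15\pi}\sqrt{\frac{5c_0}2},$$
that is, $c_0\ge288\pi^2/125$.

*Attainment.* Let $w_k\propto\varphi(k/M)$, where $\varphi\ge0$ is continuous and $\int_0^1\varphi=1$. Then
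$$\mathsf q(v)=\sum_kw_k\Big((\chi_k\cdot\bar v)^2+2\sum_i\chi_{ki}^2\bar v_i^2\Big).$$
Since $\chi_k\cdot\mathbf 1=0$ and $|\chi_k|^2=4n\sin^2(\pi k/2n)$, we get $\mathsf B\sim2\pi^2(M^2/n)\int z^2\varphi$.

The increments $\bar Z_{i+1}-\bar Z_i$ have a tridiagonal covariance matrix, with entries $2/(3n)$ and $1/(6n)$. The sine vectors diagonalize it. So the variables $\chi_k\cdot\bar Z$ are independent centred Gaussians with variances $\frac23+\frac13\cos(\pi k/n)$. The second part of $\mathsf q(Z)$ has $L^2$ norm $O(\mathsf B)=o(M^{-1/2})$. Therefore $\mathsf m\to1$, $\mathsf V\sim2\int\varphi^2/M$, and
$$n\mathsf B\mathsf V^2\to8\pi^2\int_0^1z^2\varphi\,dz\,\Big(\int_0^1\varphi^2\,dz\Big)^2.$$
The choices $\varphi=\frac32(1-z^2)$ and $\varphi=2(1-z)$ give the two stated limits. ∎

## Appendix B: auxiliary lemmas

**Lemma B.1.** *Let $(w,\varepsilon)$ have law $\mathbb W$. Let $a$ be continuous and adapted to $w$, and let each $\varrho_i$ be a function of $(w,\varepsilon_{i+1},\dots,\varepsilon_n)$. Let $\mathcal G$ be the event that*
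$$\int a^2\le H,\qquad \sum_i(\varrho_i-1)^2\le H,\qquad \max_i|\varrho_i-1|\le1/4.$$
*Then, for every measurable $G\ge0$,*
$$E\Big[G\Big(w+\int_0^\cdot a,\ (\varrho_i\varepsilon_i)_i\Big)^{1/2};\mathcal G\Big]\le e^{CH}\big(EG(w,\varepsilon)\big)^{1/2}.$$

*Proof.* Set $a$ to zero once $\int a^2$ reaches $H$. Replace $\varrho_i$ by one if $|\varrho_i-1|>1/4$ or $\sum_{j\ge i}(\varrho_j-1)^2>H$. This changes nothing on $\mathcal G$, so we may assume that the three bounds hold surely. Put
$$J=\exp\Big(-\int a\,dw-\frac12\int a^2\Big)\prod_i\varrho_i\exp\Big(-\frac{(\varrho_i^2-1)\varepsilon_i^2}2\Big).$$
Integrate successively in $\varepsilon_1,\dots,\varepsilon_n$, and then apply Girsanov's theorem. This gives $E[G(w+\int a,\varrho\varepsilon)J]=EG(w,\varepsilon)$.

The reciprocal of the $i$-th factor of the product has mean
$$\big(1-(\varrho_i^2-1)^2\big)^{-1/2}\le\exp\big(C(\varrho_i-1)^2\big)$$
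with respect to $\varepsilon_i$. Dividing each reciprocal by this bound and integrating in the same order gives $EJ^{-1}\le e^{CH}$. The Cauchy–Schwarz inequality completes the proof. ∎

The next lemma is a logarithmic form of the classical Bernstein–Walsh inequality.

**Lemma B.2.** *For $0<\ell\le1/2$ there is a probability measure $\nu$ on $\{\ell\le|\lambda|\le1\}$ such that every polynomial $f$ of degree at most $d$ satisfies*
$$\log|f(0)|\le2d\ell+\int\log|f|\,d\nu.$$

*Proof.* Write $f(\lambda)f(-\lambda)=f_1(\lambda^2)$, where $\deg f_1\le d$. The function
$$\phi(z)=\frac{1+\ell^2}2-\frac{1-\ell^2}4\Big(z+\frac1z\Big)$$
maps the unit circle onto $[\ell^2,1]$ and vanishes at $z_0=(1-\ell)/(1+\ell)$. Since $z^df_1(\phi(z))$ is a polynomial, subharmonicity gives
$$d\log z_0+2\log|f(0)|\le\int\log|f_1(\phi(z))|\,\Pi(dz),$$
where $\Pi$ is the Poisson measure at $z_0$. Let $\nu$ be the image of $\Pi$ under $\pm\sqrt\phi$, with equal weights on the two signs. The claim follows from $-\log z_0\le4\ell$. ∎

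For the last lemma, stop the model when (1) first fails. From then on, set $b,\beta,\gamma$ to zero and freeze $v$. If $v(0)>L$, replace it by $L$. This leaves $x$ and $\Gamma$ unchanged on $\Omega_g$, and the upper bounds in (1) now hold surely.

**Lemma B.3.** *In the stopped model, for $q\ge2$ and $1\le M\le\sqrt n$,*
$$\|\widehat{\mathsf B}_M\|_{L^q}\le Cq^2\frac{M^2}n,\qquad \|X_M-\widehat{\mathsf B}_M-\Gamma\|_{L^q}\le\frac{Cq^4}{\sqrt M}\Big(g^2+\frac{M^2}n\Big),$$
*where $C$ depends only on $L$.*

*Proof.* Put $s=g^2+M^2/n$, and let $E_i$ denote conditional expectation at time $t_{i-1}$. Consider the martingale differences
$$\eta_i=\int_{t_{i-1}}^{t_i}\gamma\,dZ,\qquad \zeta_i=x_i^2-E_ix_i^2.$$
Bounded coefficients give $\|x_i\|_{L^q}\le C\sqrt q$, $\|\zeta_i\|_{L^q}\le Cq$ and $\|\eta_i\|_{L^q}\le Cqg/\sqrt n$. By Itô's formula,
$$E_ix_i^2=v(t_{i-1})+O(n^{-1/2}),\qquad E_ix_i^4=3v(t_{i-1})^2+O(n^{-1/2}). \tag{20}$$

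With $\nu_k=2\sin(\pi k/2n)\le\pi k/n$, we have $\chi_{ki}=\sqrt2\,\nu_k\cos(\pi k(i-\frac12)/n)$. This gives the first bound. It also shows that the vectors $\chi_k$ are orthogonal, with $|\chi_k|^2=n\nu_k^2$. The vectors $\psi_k$ are orthogonal too, with $|\psi_k|^2=n$.

Write $c_k=\psi_k\cdot\eta-\chi_k\cdot\zeta+d_k$. The term $d_k$ collects the drift increments of $v$, each $O(g/n)$, and the remainders in the first part of (20). Bessel's inequality gives
$$\sum_{k\le M}d_k^2\le Cs. \tag{21}$$

We expand $X^0=M^{-1}\sum_k(\psi_k\cdot\eta-\chi_k\cdot\zeta)^2$. Its three coefficient matrices are
$$A^{(1)}=\frac1M\sum_k\psi_k\psi_k^\top,\qquad A^{(2)}=\frac1M\sum_k\psi_k\chi_k^\top,\qquad A^{(3)}=\frac1M\sum_k\chi_k\chi_k^\top,$$
and $\|A^{(j)}\|_F\le n\nu_M^{j-1}/\sqrt M$. Burkholder's inequality gives $\|\sum\Delta_i\|_{L^q}\le Cq(\sum\|\Delta_i\|_{L^q}^2)^{1/2}$ for martingale differences. Applying it twice, with Hölder's inequality in between, bounds the off-diagonal part of $X^0$ in $L^q$ by
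$$Cq^4\frac n{\sqrt M}\Big(\frac g{\sqrt n}+\frac Mn\Big)^2\le\frac{Cq^4s}{\sqrt M}.$$

For the diagonal part, use
$$\psi_{ki}^2=1-\cos\frac{2\pi ki}n,\qquad \psi_{ki}\chi_{ki}=\nu_k\sin\frac{2\pi k(i-\frac14)}n+\frac{\nu_k^2}2.$$
Orthogonality and the Cauchy–Schwarz inequality give
$$\sum_i|A^{(1)}_{ii}-1|\le\frac n{\sqrt M},\qquad \sum_i|A^{(2)}_{ii}|\le C\sqrt M.$$
So $\sum(A^{(1)}_{ii}-1)\eta_i^2$ and $\sum A^{(2)}_{ii}\eta_i\zeta_i$ have $L^q$ norm at most $Cq^2s/\sqrt M$. The martingale sum $\sum\eta_i^2-\Gamma$ has norm at most $Cq^3g^2/\sqrt n$.

Finally, $A^{(3)}_{ii}\le CM^2/n^2$, and (20) gives $E_i(\zeta_i^2-\frac23x_i^4)=O(n^{-1/2})$. Hence $\sum A^{(3)}_{ii}\zeta_i^2-\widehat{\mathsf B}_M$ has norm at most $Cq^3M^2n^{-3/2}$.

This proves the second bound with $X^0$ in place of $X_M$, and shows that $\|X^0\|_{L^q}\le Cq^4s$. By (21),
$$|X_M-X^0|\le C\sqrt{X^0s/M}+Cs/M,$$
which completes the proof. ∎

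## References

Aït-Sahalia, Y. and Jacod, J. (2014). *High-Frequency Financial Econometrics*. Princeton University Press.

Andrews, D. W. K. (1991). Heteroskedasticity and autocorrelation consistent covariance matrix estimation. *Econometrica* 59, 817–858.

Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2011). Multivariate realised kernels: consistent positive semi-definite estimators of the covariation of equity prices with noise and non-synchronous trading. *Journal of Econometrics* 162, 149–169.

Barndorff-Nielsen, O. E. and Veraart, A. E. D. (2009). Stochastic volatility of volatility in continuous time. CREATES Research Paper 2009-25.

Cai, T. T., Munk, A. and Schmidt-Hieber, J. (2010). Sharp minimax estimation of the variance of Brownian motion corrupted with Gaussian noise. *Statistica Sinica* 20, 1011–1024.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 233–248.

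Hoffmann, M. (2002). Rate of convergence for parametric estimation in a stochastic volatility model. *Stochastic Processes and their Applications* 97, 147–170.

LaMotte, L. R. (1973). On non-negative quadratic unbiased estimation of variance components. *Journal of the American Statistical Association* 68, 728–730.

Li, Y., Liu, G. and Zhang, Z. (2022). Volatility of volatility: estimation and tests based on noisy high frequency data with jumps. *Journal of Econometrics* 229, 422–451.

Liu, Y. (2026). Volatility of volatility and leverage under infinite-variation jumps: a square-root law. arXiv:2612.00542.

Malliavin, P. and Mancino, M. E. (2009). A Fourier transform method for nonparametric estimation of multivariate volatility. *Annals of Statistics* 37, 1983–2010.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity* 4, 301–313.

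Priestley, M. B. (1962). Basic considerations in the estimation of spectra. *Technometrics* 4, 551–564.

Sanfelici, S., Curato, I. V. and Mancino, M. E. (2015). High-frequency volatility of volatility estimation free from spot volatility estimates. *Quantitative Finance* 15, 1331–1345.

Terrell, G. R. and Scott, D. W. (1980). On improving convergence rates for nonnegative kernel density estimators. *Annals of Statistics* 8, 1160–1163.

Toscano, G., Livieri, G., Mancino, M. E. and Marmi, S. (2022). Volatility of volatility estimation: central limit theorems for the Fourier transform estimator and empirical study of the daily time series stylized facts. arXiv:2112.14529.

Vetter, M. (2015). Estimation of integrated volatility of volatility with applications to goodness-of-fit testing. *Bernoulli* 21, 2393–2418.
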